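\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}_\ell}
\newcommand{\cT}{\mathcal{T}_\ell}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\db}{\bar\partial}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Err}{\mathsf{P}}

\begin{document}
\title{A Quantum Bottleneck Theorem for Bayesian Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite Bayesian decision problems in which the data are copies of an unknown quantum state. For classical data, Park and Lee showed that the regret exponent is the smallest hypothesis exclusion exponent of a set of hypotheses that share no optimal action. We prove that for quantum data this bottleneck formula is correct up to an explicit factor determined by the loss function. If no action is optimal for more than $m$ hypotheses, the factor is at most $2m-1$, regardless of the dimension and of the number of hypotheses. For list hypothesis testing with $r$ hypotheses and list size $m$, we show that the best possible factor is exactly $\min\{m,r-m\}$. The case $m=1$ is Li's multiple quantum Chernoff theorem. We also show that the formula is exact for every loss function when the states are pure, and that testing and exclusion are the only decision problems for which it is exact for all states.
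\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} error exponent for discriminating two quantum states is their quantum Chernoff distance \cite{ACM,NS}. For finitely many states, Li \cite{Li} proved that the exponent is that of the worst pair. This is not evident, because the measurements that are optimal for different pairs cannot in general be performed on the same copies. Li's theorem has recently been strengthened to dimension-free one-shot inequalities \cite{CL,LL}. At the opposite extreme from discrimination lies hypothesis exclusion \cite{MNW,JMMW}, where it suffices to name one false hypothesis.

For classical data, Park and Lee \cite{PL} placed both tasks under a single principle. Call a set of hypotheses incompatible if no action is optimal for all of its members. Using the bottleneck theorem of Edmonds and Fulkerson \cite{EF}, they showed that the regret exponent of any finite decision problem is the smallest exclusion exponent of an incompatible set, and they asked for a quantum extension. Their argument compares likelihoods at each sample point, so it does not apply to noncommuting states. Apart from discrimination, the case studied most is that of testing one state against a finite set. There Audenaert and Mosonyi \cite{AM} proved the worst-pair formula up to a factor of two, and Mosonyi, Szil\'agyi and Weiner \cite{MSW} showed that it can fail. Quantum versions of list hypothesis testing \cite{AG} have been studied at zero error \cite{JLRS1,JLRS2,DGL}. We know of no earlier result that says how much of the bottleneck principle survives for lists or for a general loss.

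This paper answers that question. Let $r$ be the number of hypotheses, $m$ the size of a largest compatible set, and $g$ the size of a smallest incompatible set. We prove that the bottleneck formula holds for all quantum states up to the factor $\min\{r,2m\}-g+1$. Excluding hypotheses one at a time on fresh copies costs the factor $r-g+1$, so the substance of the theorem is that $r$ can be replaced by $2m$. For list hypothesis testing the factor is $\min\{m,r-m\}$, and we show that it cannot be improved for any $r$ and $m$. We also determine all loss functions for which no factor is needed.

Our measurements are constructed by complex analysis. After purification, a measurement operator becomes a polynomial kernel in two pure states. Each of these states is close to at most $m$ hypotheses, so locally at most $2m$ hypotheses compete. We solve the local problems by elimination and glue the solutions, in such a way that all of them use the same copies. The gluing adapts H\"ormander's Koszul complex method \cite{Ho67}. A further correction makes the resulting operators positive.

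\paragraph*{Notations}
For a vector $x$, not necessarily normalized, $[x]:=|x\rangle\langle x|$. The complement of $F\subset\cH$ is $F^c$, and $\binom{U}{k}$ is the family of $k$-element subsets of $U$. A POVM is a finite family of positive semidefinite operators with sum $I$. We write $D(\tau\|\sigma)=\Tr\tau(\log\tau-\log\sigma)$, which is $+\infty$ unless the support of $\sigma$ contains that of $\tau$. The notation $a\lesssim b$ means that $a\le n^Cb$ for all large $n$, uniformly in any points and functions that appear. Logarithms are natural.

\section{Problem Formulation}
A \textbf{quantum Bayesian decision problem} consists of
\begin{itemize}
\item a set $\cH$ of $r$ hypotheses and a finite set $\mathcal A$ of actions,
\item a loss function $\ell:\cH\times\mathcal A\to\mathbb R$,
\item distinct density operators $\rho=(\rho_h)_{h\in\cH}$ on $\mathbb C^d$, of arbitrary rank, and
\item a prior $\eta$ on $\cH$ with full support.
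\end{itemize}
Put $\ell^\reg(h,a)=\ell(h,a)-\min_{a'}\ell(h,a')$. The \textbf{optimal regret} with $n$ copies and the \textbf{regret exponent} are
\begin{align}
R_n:=\min_{(M_a)}\sum_{h,a}\eta(h)\,\ell^\reg(h,a)\Tr M_a\rho_h^{\otimes n},\qquad
E_\ell(\rho):=\liminf_{n\to\infty}-\frac1n\log R_n,
\end{align}
where the minimum is over POVMs indexed by $\mathcal A$.

As in \cite{PL}, a set $F\subset\cH$ is \textbf{compatible} if some action has zero regret for every $h\in F$, and \textbf{incompatible} otherwise. Let $\cK$ be the family of compatible sets and $\cT$ the family of minimal incompatible sets. The family $\cK$ contains all singletons and is closed under taking subsets. We assume that $\cH$ is incompatible, since otherwise $R_n=0$.

Each action has zero regret exactly on a compatible set, and each compatible set lies in a set of this form. Hence $R_n$ is within constant factors of
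\begin{align}
\Err_n:=\min_{(M_F)_{F\in\cK}}\ \sum_{F\in\cK}\sum_{h\notin F}\Tr M_F\rho_h^{\otimes n}. \label{eq:Pn}
\end{align}
We work with $\Err_n$, which is nonincreasing in $n$.

\section{Preliminaries and Previous Results}
\subsection{Hypothesis Exclusion and the Classical Bottleneck Formula}
\begin{definition}
For $T\subset\cH$ with $|T|\ge2$, the \textbf{exclusion exponent} \cite{MNW} is
\begin{align}
\xi(T):=\liminf_{n\to\infty}-\frac1n\log\min_{(M_h)_{h\in T}}\sum_{h\in T}\Tr M_h\rho_h^{\otimes n},
\end{align}
where the minimum is over POVMs. The \textbf{bottleneck exponent} is $B_\ell(\rho):=\min_{T\in\cT}\xi(T)$.
\end{definition}
For commuting states, $\xi(T)$ is the multivariate Chernoff information \cite{MNW}, and the theorem of Park and Lee \cite{PL} reads $E_\ell(\rho)=B_\ell(\rho)$. For general states, Ji, Mishra, Mosonyi and Wilde \cite[Theorem 15]{JMMW} proved that
\begin{align}
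\xi(T)\le\max_{h\in T}D(\tau\|\rho_h)\quad\text{for every state }\tau. \label{eq:JMMW}
\end{align}

\subsection{Quantum Hypothesis Testing}
For positive semidefinite $A,A'$ and $0<u<1$, it is shown in \cite{ACM} that
\begin{align}
\min_{0\le M\le I}\big(\Tr(I-M)A+\Tr MA'\big)\le\Tr A^{1-u}A'^u. \label{eq:ACM}
\end{align}
Together with the converse of \cite{NS}, this gives $\xi(\{h,h'\})=-\log\inf_{0<u<1}\Tr\rho_h^{1-u}\rho_{h'}^u$. Since $\xi(T)$ is nondecreasing in $T$, it follows that $B_\ell(\rho)>0$. Li's theorem \cite{Li} states that $E_\ell(\rho)=B_\ell(\rho)$ when $\cT=\binom{\cH}{2}$.

\subsection{Purifications and Kernels}\label{sec:kernels}
Let $\PP$ be the projective space of $\mathbb C^d\otimes\mathbb C^d$. We represent its points by unit vectors, and we equip it with the distance $\arccos|\langle w|z\rangle|$ and the invariant probability measure. Viewed as a $d\times d$ matrix, $z$ is a purification of the state $\tau_z:=zz^*$.

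\begin{theorem}[Random purification \cite{TWZ,GML}]\label{thm:purify}
For each $L$ there is a quantum channel that maps $\tau^{\otimes L}$, for every state $\tau$ on $\mathbb C^d$, to a mixture of the states $[z]^{\otimes L}$ with $\tau_z=\tau$.
\end{theorem}

Let $\cP_L$ be the space of homogeneous polynomials of degree $L$ in $z$. Its dimension $D_L$ is polynomial in $L$. A \textbf{kernel} of degree $L$ is a function $X(z,w)=\sum_if_i(z)\overline{f_i'(w)}$ with $f_i,f'_i\in\cP_L$. Equivalently, $X(z,w)=\langle w^{\otimes L}|\hat X|z^{\otimes L}\rangle$ for a unique operator $\hat X$ on the symmetric subspace. We call $X$ Hermitian if $\hat X$ is Hermitian. We write $X\succeq0$ if $\hat X\ge0$, that is, if one can take $f_i'=f_i$.

The identity operator has kernel $t^L$, where $t(z,w):=\langle w|z\rangle$. Thus kernels $M_F\succeq0$ with sum $t^L$ form a POVM, whose outcome probabilities on $[z]^{\otimes L}$ are $M_F(z,z)$. By Schur's lemma,
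\begin{align}
t^L=D_L\int_\PP\langle\zeta|z\rangle^L\,\overline{\langle\zeta|w\rangle^L}\,d\zeta
=\frac1{D_L}\sum_if_i(z)\overline{f_i(w)} \label{eq:schur}
\end{align}
for any $L^2$-orthonormal basis $(f_i)$ of $\cP_L$.

\subsection{The $L^2$ Estimate}
The space $\cP_L$ consists of the holomorphic sections of the line bundle $\mathcal O(L)$ on $\PP$. Kernels of degree $L$ are the holomorphic sections of $\mathcal O(L,L)$ on $\PP\times\bar\PP$, where $\bar\PP$ has the conjugate complex structure. These bundles carry their standard metrics, given by absolute values at unit vectors. Giving a line bundle the \textbf{weight} $v$ means multiplying its squared norm by $e^{-v}$.

A function $v$ on $\PP$ is \textbf{$k$-psh} if $v(z/|z|)+k\log|z|^2$ is plurisubharmonic for $z\ne0$. This is a local property. It persists when $k$ increases, and the parameters $k$ add when functions are added.

\begin{theorem}[H\"ormander \cite{Ho65}, Demailly {\cite[Corollary 5.3]{Dem}}]\label{thm:L2}
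Let $v,v'$ be continuous and $k$-psh, and let $L,L'\ge k+s$ with $s>0$. Consider either $\mathcal O(L)$ on $\PP$ with weight $v$, or $\mathcal O(L,L')$ on $\PP\times\bar\PP$ with weight $v(z)+v'(w)$. For every $\db$-closed square-integrable $(0,q)$-form $\omega$ with values in this bundle, where $q\ge1$, there is $u$ with
\begin{align}
\db u=\omega,\qquad\|u\|_{L^2}^2\le Cs^{-1}\|\omega\|_{L^2}^2,
\end{align}
where $C$ depends only on $d$.
\end{theorem}
The cited statement is for forms of top holomorphic degree. The version above follows by twisting with the anticanonical bundle, which is positive. In particular, a smooth section $u$ lies within $L^2$ distance $(C/s)^{1/2}\|\db u\|_{L^2}$ of its orthogonal projection onto the holomorphic sections.

\section{Main Result}
The factor in our theorem is given by two combinatorial parameters of the loss. A third parameter, which depends on the states, can improve it.

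\begin{definition}
Let $m:=\max_{F\in\cK}|F|$ and $g:=\min_{T\in\cT}|T|$. The \textbf{overlap number} $\mu$ is the largest value, over all states $\tau$, of $|\{h:D(\tau\|\rho_h)<B_\ell(\rho)\}|$.
\end{definition}
\begin{remark}\label{rem:mu}
We have $2\le g\le m+1\le r$. By \eqref{eq:JMMW}, the set $\{h:D(\tau\|\rho_h)<B_\ell(\rho)\}$ is always compatible. Hence $1\le\mu\le m$.
\end{remark}

The proofs of the following theorems are in Section~\ref{sec:proof}.

\begin{theorem}[Quantum bottleneck theorem]\label{thm:main}
Every quantum Bayesian decision problem satisfies
\begin{align}
\frac{B_\ell(\rho)}{\min\{r,2m\}-g+1}\ \le\ E_\ell(\rho)\ \le\ B_\ell(\rho). \label{eq:main}
\end{align}
The lower bound also holds with the denominator $\max\{\mu,\,2\mu-g+1\}$.
\end{theorem}
In particular $E_\ell(\rho)\ge B_\ell(\rho)/(2m-1)$, however many incompatible sets there are and however their optimal measurements conflict.

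\subsection{Recovery of Previous Results and the Exact Cases}
Theorem~\ref{thm:main} gives $E_\ell(\rho)=B_\ell(\rho)$ in the following situations.
\begin{itemize}
\item For hypothesis testing, $m=1$ and $g=2$. This recovers Li's theorem, which our proof does not use.
\item For hypothesis exclusion, $g=r$.
\item If the supports of the states intersect pairwise in $\{0\}$, then $\mu=1$, and equality holds for \emph{every} loss function.
\end{itemize}
The last case includes pure states. Three pure states with small enough overlaps can be excluded without error \cite{CFS}, so for pure states $\xi(T)=\infty$ whenever $|T|\ge3$. Therefore, for pure states and any loss,
\begin{align}
E_\ell(\rho)=\min_{\{h,h'\}\in\cT}-\log\Tr\rho_h\rho_{h'},
\end{align}
where the minimum of an empty set is $\infty$.

For unrestricted states, the first two cases exhaust the possibilities, up to hypotheses that belong to no minimal incompatible set.

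\begin{theorem}\label{thm:class}
A loss function $\ell$ satisfies $E_\ell(\rho)=B_\ell(\rho)$ for all $d$ and all $\rho$ if and only if $|\cT|=1$ or $\cT=\binom U2$ for some $U\subset\cH$.
\end{theorem}

\subsection{Application: Quantum List Hypothesis Testing}
In list hypothesis testing \cite{AG}, the actions are the $m$-element subsets of $\cH$, and a unit loss is incurred when the chosen subset misses the true hypothesis. Here $\cT=\binom{\cH}{m+1}$ and $g=m+1$. For this problem the factor in \eqref{eq:main} is optimal.

\begin{theorem}\label{thm:list}
For list hypothesis testing with $1\le m<r$,
\begin{align}
\frac1{\min\{m,r-m\}}\min_{|T|=m+1}\xi(T)\ \le\ E_\ell(\rho)\ \le\ \min_{|T|=m+1}\xi(T).
\end{align}
Moreover, the supremum of $B_\ell(\rho)/E_\ell(\rho)$, over all $d$ and all $\rho$ with $B_\ell(\rho)<\infty$, equals $\min\{m,r-m\}$.
\end{theorem}
For example, with lists of size two and any $r\ge4$, half of the exponent of the worst triple is always achievable, and no larger fraction is.

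\section{Proof}\label{sec:proof}
Sections~\ref{sec:setup}--\ref{sec:positive} prove Theorem~\ref{thm:main}. We first define norms on polynomials that measure how well a set of hypotheses is excluded. We then decompose the identity into kernels of polynomial norm, one for each compatible set, and finally make these kernels positive. The last two subsections prove Theorems~\ref{thm:class} and~\ref{thm:list}.

\subsection{Elementary Bounds and Setup}\label{sec:setup}
Let $T\in\cT$. Given the outcome $F$ of a POVM in \eqref{eq:Pn}, exclude any element of the nonempty set $T\setminus F$. The total error is at most $\Err_n$, so $E_\ell\le B_\ell$.

Now fix $0<E<B_\ell$. For all large $n$ and every $T\in\cT$, there is a POVM $(M_{T,h})_{h\in T}$ with
\begin{align}
\Tr M_{T,h}\rho_h^{\otimes n}\le e^{-nE}\qquad(h\in T). \label{eq:excl}
\end{align}
Start with the set $\cH$. As long as the current set contains some $T\in\cT$, apply this POVM to $n$ fresh copies and delete the outcome from the set. After at most $r-g+1$ rounds the set is compatible, and the true hypothesis has been deleted with probability at most $re^{-nE}$. Hence $E_\ell\ge B_\ell/(r-g+1)$.

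Put
\begin{align}
N:=\max\{\mu,2\mu-g+1\},\qquad s:=\lceil\sqrt n\,\rceil,\qquad L:=Nn+s .
\end{align}
By Remark~\ref{rem:mu}, $N\le2m-g+1$. Since $\Err_n$ is monotone and $E<B_\ell$ is arbitrary, Theorem~\ref{thm:main} follows once we show
\begin{align}
\Err_{L+s}\lesssim e^{-nE}. \label{eq:goal}
\end{align}
From now on $n$ is sufficiently large.

The sets $\cB_h:=\{z\in\PP:D(\tau_z\|\rho_h)\le E\}$ are compact, by lower semicontinuity of $D$. We can therefore fix $\varrho>0$, independent of $n$, such that whenever some of these sets have no common point, neither do their closed $3\varrho$-neighborhoods. Let
\begin{align}
F(z):=\{h:\dist(z,\cB_h)\le3\varrho\}.
\end{align}
The sets $\cB_h$ with $h\in F(z)$ have a common point. By Remark~\ref{rem:mu},
\begin{align}
F(z)\in\cK,\qquad|F(z)|\le\mu\qquad\text{for all }z\in\PP. \label{eq:local}
\end{align}

\subsection{Weights and Norms}
Let $P_h$ be the projector onto the support of $\rho_h$. The weights below are a variant of Siciak's extremal function \cite{Sic}.

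\begin{lemma}\label{lem:weights}
There are continuous $n$-psh functions $v_h\le0$ on $\PP$ such that
\begin{enumerate}
\item[(a)] $v_h(z)=0$ if $\dist(z,\cB_h)\ge\varrho$;
\item[(b)] $\Tr M_{T,h}(P_h\tau_zP_h)^{\otimes n}\le e^{v_h(z)}$ for all $z$ and all $T\in\cT$ containing $h$;
\item[(c)] $v_h(z)\le2-nE$ if $z$ is within distance $n^{-2}$ of a purification of $\rho_h$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\tilde\rho_h=\rho_h+n^{-1}(I-P_h)$ and
\begin{align}
\Psi(z):=\log\max\{\Tr M\tau_z^{\otimes n}:0\le M\le I,\ \Tr M\tilde\rho_h^{\otimes n}\le e^{-nE}\}.
\end{align}
This function is finite, continuous and nonpositive. It is $n$-psh because $\Tr M\tau_z^{\otimes n}=|(M^{1/2}\otimes I)z^{\otimes n}|^2$. It satisfies (b), since $P_h^{\otimes n}M_{T,h}P_h^{\otimes n}$ is feasible by \eqref{eq:excl}.

A point as in (c) can be written $z=\rho_h^{1/2}U+y$, with $U$ unitary and $|y|\le n^{-2}$. Since $\tilde\rho_h\ge I/n$, the operator norm of $\tilde\rho_h^{-1/2}z$ is at most $1+1/n$. Thus $\tau_z^{\otimes n}\le e^2\tilde\rho_h^{\otimes n}$, and $\Psi$ satisfies (c).

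Next, $\Psi\to0$ locally uniformly outside $\cB_h$ as $n\to\infty$. To see this, let $z_0\notin\cB_h$, and choose $\epsilon>0$ such that $\sigma=\rho_h+\epsilon(I-P_h)$ satisfies $D(\tau_{z_0}\|\sigma)>E$. The function $u\mapsto e^{uE}\Tr\tau_{z_0}^{1-u}\sigma^u$ has value $1$ and negative derivative at $u=0$. So there are $u,c\in(0,1)$ with $e^{uE}\Tr\tau_z^{1-u}\sigma^u\le c$ for all $z$ near $z_0$. Apply \eqref{eq:ACM} to $\tau_z^{\otimes n}$ and $e^{nE}\sigma^{\otimes n}$. For $n\ge1/\epsilon$ the resulting test is feasible, so $\Psi(z)\ge\log(1-c^n)$.

Fix a smooth $\beta:\PP\to[0,1]$, independent of $n$, that equals $1$ on an open neighborhood $O$ of $\cB_h$ and vanishes at distance at least $\varrho$ from $\cB_h$. For large $n$, the function $-\beta$ is $n$-psh, and the open sets $O$ and $\{\Psi>-1\}$ cover $\PP$. Define $v_h=\Psi$ on the first set and $v_h=\max\{\Psi,-\beta\}$ on the second. The two definitions agree on the overlap, and $v_h$ has all the required properties.
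\end{IEEEproof}

For $S\subset\cH$, put $v_S=\sum_{h\in S}v_h$. Near any point $z$, only the terms with $h\in F(z)$ can be nonzero. By \eqref{eq:local},
\begin{align}
v_S\text{ is }\mu n\text{-psh for every }S\subset\cH. \label{eq:psh}
\end{align}
This is the reason why the number of copies does not have to grow with $r$.

A hypothesis can also be excluded by an outcome outside its support. To record both ways of excluding $h$, let $l_1,\dots,l_c$ be an orthonormal basis of the linear forms vanishing on $\{z:P_hz=z\}$. Define the Hermitian vector bundle
\begin{align}
G_h:=\mathcal O\oplus\mathcal O(-1)^{\oplus c},\qquad\pi_h(f_0,\dots,f_c):=f_0+\sum_{i=1}^cl_if_i,\qquad\iota_h:=(1,0,\dots,0),
\end{align}
in which the first summand has weight $v_h$ and the others have weight $0$. (If $\rho_h$ has full rank, then $c=0$.) The holomorphic bundle map $\pi_h:G_h\to\mathcal O$ has pointwise norm at most $\sqrt2$. The holomorphic section $\iota_h$ satisfies $\pi_h\iota_h=1$, and it has norm $1$ wherever $v_h=0$.

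Let $G_S=\bigotimes_{h\in S}G_h$ and $\pi_S=\bigotimes_{h\in S}\pi_h$, and write $G_S(k)=G_S\otimes\mathcal O(k)$. The bundle $G_S$ is an orthogonal sum of line bundles of bounded degree, with weights $v_{S'}$ for $S'\subset S$. By \eqref{eq:psh}, Theorem~\ref{thm:L2} applies to $G_S(k)$ for all $k\ge L$, with $s/2$ in place of $s$.

For $L\le k\le L+s$, define a Hilbert norm on $\cP_k$ by
\begin{align}
\|f\|_S:=\min\{\|\tilde f\|_{L^2}:\tilde f\text{ is a holomorphic section of }G_S(k),\ \pi_S\tilde f=f\}.
\end{align}
Applying the maps $\pi_h$, or tensoring with the sections $\iota_h$, gives respectively
\begin{align}
\|f\|_\emptyset^2\le2^r\|f\|_S^2,\qquad\|f\|_S^2\le\int_\PP|f|^2e^{-v_S}. \label{eq:compare}
\end{align}
Let $(f_i)$ be an orthonormal basis for $\|\cdot\|_S$. For a kernel $X=\sum_{i,j}X_{ij}f_i(z)\overline{f_j(w)}$, put $\|X\|_S^2=\sum_{i,j}|X_{ij}|^2$. Also put $\Pi_S^k=\sum_if_i(z)\overline{f_i(w)}$. Then, using \eqref{eq:schur} and \eqref{eq:compare} for the middle relation,
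\begin{align}
\|\Pi_S^k\|_S=D_k^{1/2},\qquad\Pi_S^k\preceq2^rD_kt^k,\qquad\pm X\preceq\|X\|_S\,\Pi_S^k\ \text{ for Hermitian }X. \label{eq:Pi}
\end{align}

Let $J_\zeta$ denote multiplication by $\langle\zeta|z\rangle^s$. It is a contraction from $\cP_L$ to $\cP_{L+s}$ in each norm $\|\cdot\|_S$.

\begin{lemma}\label{lem:norms}
There are constants $c_0,\gamma>0$ such that the following hold for every $S\subset\cH$.
\begin{enumerate}
\item[(a)] If $h\in S$ and $\tau_z=\rho_h$, then $\Pi_S^{L+s}(z,z)\lesssim e^{-nE}$.
\item[(b)] $t^s\,\Pi_S^L\succeq c_0\,\Pi_S^{L+s}$.
\item[(c)] There are linear maps $Q_{\zeta,S}:\cP_L\to\cP_{L+s}$, measurable in $\zeta\in\PP$, with $\|Q_{\zeta,\emptyset}f\|_{F(\zeta)^c}\le\|f\|_\emptyset$ and
\begin{align}
\|J_\zeta f-Q_{\zeta,S}f\|_S+\|Q_{\zeta,S}f-Q_{\zeta,\emptyset}f\|_{F(\zeta)^c}\lesssim e^{-\gamma s}\|f\|_S. \label{eq:localize}
\end{align}
\end{enumerate}
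\end{lemma}
\begin{IEEEproof}
(a) We have $\Pi_S^{L+s}(z,z)=\max\{|f(z)|^2:\|f\|_S\le1\}$. Write $f=\pi_S\tilde f$ with $\|\tilde f\|_{L^2}\le1$. The linear forms in $\pi_h$ vanish at $z$. So only those components of $\tilde f$ contribute to $f(z)$ whose weight is $v_{S'}$ with $h\in S'$, and for these $v_{S'}\le v_h$. By Lemma~\ref{lem:weights}(c), the squared modulus of such a component has integral at most $e^{2-nE}$ over the ball of radius $n^{-2}$ about $z$. In the affine chart centered at $z$, the metric of the line bundle varies on this ball by a factor $(1+O(n^{-4}))^{O(n)}=O(1)$. The sub-mean-value inequality now gives $|f(z)|^2\lesssim e^{-nE}$.

(b) Let $L\le k<L+s$. Let $Z_j$ be multiplication by the coordinate $z_j$, from the holomorphic sections of $G_S(k)$ to those of $G_S(k+1)$. The adjoint $Z_j^*$ maps $\tilde f$ to the holomorphic projection of the smooth section $u_j=\bar z_j\tilde f/|z|^2$. We have $\sum_j\|u_j\|_{L^2}^2=\|\tilde f\|_{L^2}^2$. Also $|\db u_j|=O(|\tilde f|)$, since $\bar z_j/|z|^2$ is a fixed smooth section of $\mathcal O(-1)$. By Theorem~\ref{thm:L2} and Pythagoras' theorem, $\sum_jZ_jZ_j^*\ge(1-C/s)I$ for a constant $C$.

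Now $\Pi_S^k=\sum_i\pi_S\tilde f_i(z)\overline{\pi_S\tilde f_i(w)}$ for any orthonormal basis $(\tilde f_i)$ of the holomorphic sections of $G_S(k)$, and $t=\sum_jz_j\bar w_j$. The operator inequality therefore gives $t\,\Pi_S^k\succeq(1-C/s)\Pi_S^{k+1}$. Multiplication by $t$ preserves $\succeq$, so we may iterate this $s$ times.

(c) Let $\theta_\zeta:\PP\to[0,1]$ be a fixed smooth function of the distance to $\zeta$, equal to $1$ up to distance $\varrho/2$ and to $0$ beyond distance $\varrho$. On its support, $v_h=0$ for all $h\in F(\zeta)^c$. Put a second metric on $G_S$ by replacing each weight $v_{S'}$ with $v_{S'\cup F(\zeta)^c}$. It dominates the first metric, and it agrees with the first on the support of $\theta_\zeta$. Theorem~\ref{thm:L2} applies to it by \eqref{eq:psh}.

Let $\tilde f$ be the minimizer in the definition of $\|f\|_S$, which is linear in $f$. Let $u$ be the holomorphic projection of $\theta_\zeta J_\zeta\tilde f$ in the second metric, and set $Q_{\zeta,S}f=\pi_Su$. For $S=\emptyset$, the asserted bound on $Q_{\zeta,\emptyset}$ follows from \eqref{eq:compare}.

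Let $e^{-\gamma}=\cos(\varrho/2)$, where we may assume $\varrho<1$. Then $|\langle\zeta|z\rangle|^s\le e^{-\gamma s}$ on the supports of $1-\theta_\zeta$ and $\db\theta_\zeta$. By Theorem~\ref{thm:L2}, the section $u-\theta_\zeta J_\zeta\tilde f$ has $L^2$ norm $\lesssim e^{-\gamma s}\|f\|_S$ in the second metric. Consequently, the holomorphic section $J_\zeta\tilde f-u$ obeys the same bound in the first metric. This bounds the first term of \eqref{eq:localize}.

The map $\pi_S$ is bounded from the second metric to the weight $v_{F(\zeta)^c}$. So $Q_{\zeta,S}f-\theta_\zeta J_\zeta f$ has $L^2$ norm $\lesssim e^{-\gamma s}\|f\|_S$ for that weight. The same holds for $Q_{\zeta,\emptyset}f-\theta_\zeta J_\zeta f$. Subtracting and using \eqref{eq:compare} bounds the second term.
\end{IEEEproof}

\subsection{Gluing the Exclusion Measurements}
\begin{lemma}\label{lem:linear}
There are Hermitian kernels $(X_F)_{F\in\cK}$ of degree $L$ with $\sum_FX_F=t^L$ and $\|X_F\|_{F^c}\lesssim1$.
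\end{lemma}
\begin{IEEEproof}
We work on $\PP\times\bar\PP$. Call the elements of $\cH\times\{1,2\}$ \emph{labels}, and fix an order on them. For $\alpha=(h,1)$, let $G_\alpha,\pi_\alpha,\iota_\alpha$ be $G_h,\pi_h,\iota_h$ in the variable $z$. For $\alpha=(h,2)$, let them be the complex conjugates, in the variable $w$. For a set $W$ of labels, let $\langle W\rangle\subset\cH$ be the set of hypotheses that occur in $W$.

\emph{Step 1: Lifting the exclusion measurements.}
For $h\in T\in\cT$, let $\phi(z)=(M_{T,h}^{1/2}\otimes I)z^{\otimes n}$ and $x_{T,h}(z,w)=\langle\phi(w)|\phi(z)\rangle$. Then
\begin{align}
\sum_{h\in T}x_{T,h}=t^n. \label{eq:sumx}
\end{align}
Integrating the derivative of $\phi$ along the segment from $P_hz$ to $z$ gives $\phi(z)=\phi_0(z)+\sum_{i\ge1}l_i(z)\phi_i(z)$. Here $\phi_0(z)=\phi(P_hz)$, and for $i\ge1$ the vector-valued polynomial $\phi_i$ is homogeneous of degree $n-1$, with $|\phi_i|\le n$ on unit vectors. By Lemma~\ref{lem:weights}(b), $|\phi_0|^2\le e^{v_h}$. Put
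\begin{align}
\tilde x_{T,(h,1)}=\big(\langle\phi(w)|\phi_i(z)\rangle\big)_{i\ge0},\qquad
\tilde x_{T,(h,2)}=\big(\langle\phi_i(w)|\phi(z)\rangle\big)_{i\ge0}.
\end{align}
For either label $\alpha$ of $h$, this is a holomorphic section of $G_\alpha\otimes\mathcal O(n,n)$ with $\pi_\alpha\tilde x_{T,\alpha}=x_{T,h}$ and pointwise norm $\lesssim1$.

\emph{Step 2: A complex of vector bundles.}
Let $K_\alpha=\bigoplus_{i\ge0}\bigwedge^iG_\alpha$ be the Koszul complex, whose differential $\delta$ is contraction with $\pi_\alpha$. Let $K'_\alpha$ be a copy of $\bigoplus_{i\ge1}\bigwedge^iG_\alpha$, with $\bigwedge^i$ placed in degree $i-1$. For $u\in K_\alpha$, write $\underline u\in K_\alpha'$ for the copy of its part of positive degree. On $K_\alpha\oplus K_\alpha'$ define
\begin{align}
\dd u=\delta u-\underline u,\qquad\dd\underline u=-\underline{\delta u}.
\end{align}
Then $\dd$ lowers degrees by one and $\dd^2=0$. The degree-zero part is $\mathcal O\oplus\underline{G_\alpha}$, and the map $f+\underline u\mapsto f+\pi_\alpha u$ on it vanishes on the image of $\dd$.

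Let $(\cC,\dd)$ be the tensor product of these complexes over all labels, with the usual sign rule, and let $\cC_q$ be its part of degree $q$. Let $\pi:\cC_0\to\mathcal O$ be the tensor product of the maps just described, so that $\pi\dd=0$. The maps $\dd$ and $\pi$ are holomorphic and pointwise bounded independently of $n$. We have
\begin{align}
\cC=\bigoplus_W\cC^W,\qquad\cC^W:=\bigotimes_{\alpha\in W}K_\alpha\otimes\bigotimes_{\alpha\notin W}K'_\alpha .
\end{align}
One may think of $W$ as the set of labels that have not yet been excluded. Write $\dd=\dd'+\dd''$, where $\dd''$ comes from the terms $u\mapsto-\underline u$. Then $\dd'$ preserves $W$, while $\dd''$ deletes one label from $W$.

Each $G_\alpha$ has only one weighted summand. That summand has rank one, so it occurs at most once in an exterior product. Hence the part of $\cC^W$ of any given degree is an orthogonal sum of line bundles of bounded bidegree, with weights of the form $v_S(z)+v_{S'}(w)$. By \eqref{eq:psh}, Theorem~\ref{thm:L2} applies to it after tensoring with $\mathcal O(L,L)$.

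By a \emph{system of degree $k$} we mean a finite sequence of smooth $(0,q)$-forms $\Omega_q$, $q\ge0$, with values in $\cC_q\otimes\mathcal O(k,k)$, such that
\begin{align}
\pi\Omega_0=t^k,\qquad\db\Omega_q=\dd\Omega_{q+1},\qquad|\Omega_q|\lesssim1\ \text{ pointwise}. \label{eq:system}
\end{align}
Bundle maps act on the values of forms, so holomorphic bundle maps commute with $\db$. A system has \emph{level $i$} if its component in $\cC^W$ vanishes unless $\langle W\rangle\in\cK$ or $|W|\le i$.

\emph{Step 3: A system of degree $0$ and level $2\mu$.}
Fix smooth functions $\chi_h:\PP\to[0,1]$, independent of $n$, that equal $1$ on the $2\varrho$-neighborhood of $\cB_h$ and are supported in its closed $3\varrho$-neighborhood. Put $\chi_{(h,1)}=\chi_h(z)$ and $\chi_{(h,2)}=\chi_h(w)$. Define
\begin{align}
\Omega_q=\sum_{\alpha_1<\dots<\alpha_q}\db\chi_{\alpha_1}\wedge\dots\wedge\db\chi_{\alpha_q}\ \bigotimes_\alpha y_\alpha,\qquad
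y_\alpha=\begin{cases}\iota_\alpha,&\alpha\in\{\alpha_1,\dots,\alpha_q\},\\ \chi_\alpha\cdot1+(1-\chi_\alpha)\underline{\iota_\alpha},&\text{otherwise.}\end{cases}
\end{align}
Clearly $\pi\Omega_0=1$. Since $\dd\iota_\alpha=1-\underline{\iota_\alpha}$, applying $\db$ to a factor of the second kind gives $\db\chi_\alpha\cdot\dd\iota_\alpha$. Moving $\db\chi_\alpha$ to its place in the wedge product produces the same sign as the sign rule for $\dd$. Thus $\db\Omega_q=\dd\Omega_{q+1}$.

The sections $\iota_\alpha$ and $\underline{\iota_\alpha}$ occur only on the support of $1-\chi_\alpha$. They have norm $1$ there by Lemma~\ref{lem:weights}(a), so the forms are bounded. Finally, the component in $\cC^W$ vanishes at $(z,w)$ unless $W\subset(F(z)\times\{1\})\cup(F(w)\times\{2\})$. By \eqref{eq:local}, this forces $|W|\le2\mu$.

\emph{Step 4: One block of $n$ copies lowers the level by one.}
Suppose that $\Omega$ has degree $k$ and level $i$. Call $W$ \emph{critical} if $|W|=i$ and $\langle W\rangle\notin\cK$. For each critical $W$, choose $T\in\cT$ with $T\subset\langle W\rangle$, and for each $h\in T$ choose a label $\alpha(h)\in W$ of $h$. On $\cC^W$, let $H$ be the sum over $h\in T$ of exterior multiplication by $\tilde x_{T,\alpha(h)}$ in the factor $K_{\alpha(h)}$, with the usual sign rule. Let $H=0$ on all noncritical summands.

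In $K_\alpha$ we have $\delta(x\wedge u)+x\wedge\delta u=(\pi_\alpha x)u$, and odd operators acting in different factors anticommute. By \eqref{eq:sumx}, it follows that $\dd'H+H\dd'=t^n$ on each critical summand. Put
\begin{align}
\Phi:=t^n-\dd H-H\dd\ :\ \cC\to\cC\otimes\mathcal O(n,n).
\end{align}
This map is holomorphic, preserves the grading of $\cC$, and has pointwise norm $\lesssim1$. It commutes with $\dd$ and satisfies $\pi\Phi=t^n\pi$. So $\Phi\Omega$ is a system of degree $k+n$.

If $\langle W\rangle\in\cK$ or $|W|<i$, then no subset of $W$ is critical, and $\Phi=t^n$ on $\cC^W$. If $W$ is critical, then $H\dd''=0$ on $\cC^W$. Hence $\Phi=-\dd''H$ there, which maps into summands with $i-1$ labels. Thus $\Phi\Omega$ has level $i-1$.

Apply this step for $i=2\mu,\dots,g$, or not at all if $2\mu<g$. This takes at most $N$ steps. Every set of fewer than $g$ hypotheses is compatible. After multiplying by a power of $t$, we therefore obtain a system $\Omega$ of degree $L$ with values in the subcomplex
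\begin{align}
\cC^\circ:=\bigoplus_{W:\,\langle W\rangle\in\cK}\cC^W .
\end{align}

\emph{Step 5: Making the system holomorphic.}
By downward induction on $q$, we construct $(0,q)$-forms $\Xi_q$ with values in $\cC^\circ_{q+1}\otimes\mathcal O(L,L)$ such that
\begin{align}
\db\Xi_q=\Omega_{q+1}-\dd\Xi_{q+1},\qquad\|\Xi_q\|_{L^2}\lesssim1.
\end{align}
Take $\Xi_q=0$ for $q\ge2r$. Given $\Xi_{q+1}$, we have
\begin{align}
\db(\Omega_{q+1}-\dd\Xi_{q+1})=\dd\Omega_{q+2}-\dd(\Omega_{q+2}-\dd\Xi_{q+2})=0,
\end{align}
so Theorem~\ref{thm:L2}, applied to each line bundle summand, provides $\Xi_q$. The same computation shows that $\tilde X=\Omega_0-\dd\Xi_0$ is holomorphic. It satisfies $\pi\tilde X=t^L$ and $\|\tilde X\|_{L^2}\lesssim1$.

The component $\tilde X^W$ is a section of $\bigotimes_{\alpha\notin W}G_\alpha\otimes\mathcal O(L,L)$. If $F=\langle W\rangle$, this tensor product contains both labels of every $h\in F^c$. Apply $\pi_\alpha$ to the remaining factors. The result is an element of norm $\lesssim1$ in the Hilbert tensor product of the space of holomorphic sections of $G_{F^c}(L)$ with its conjugate. Hence $\|\pi\tilde X^W\|_{F^c}\lesssim1$. Let $X_F$ be the Hermitian part of $\sum_{\langle W\rangle=F}\pi\tilde X^W$.
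\end{IEEEproof}

\subsection{Restoring Positivity}\label{sec:positive}
The kernels $X_F$ need not be positive. As in Quillen's theorem \cite{Qui}, we gain positivity after multiplying by a power of $t$. Here this costs only $s=o(n)$ copies.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $c=4^{-r}/D_L$ and put
\begin{align}
Y_F:=X_F-c\,\Pi^L_{F^c},\qquad Y:=\sum_{F\in\cK}Y_F=t^L-c\sum_{F\in\cK}\Pi_{F^c}^L.
\end{align}
By \eqref{eq:Pi}, $Y\succeq0$. Also $\|Y_F\|_{F^c}\lesssim1$, and hence $\|Y\|_\emptyset\lesssim1$.

For a linear map $Q$ on polynomials and a kernel $X=\sum_if_i\overline{f'_i}$, write $Q\{X\}=\sum_iQf_i\,\overline{Qf'_i}$. This operation preserves positivity and Hermiticity. For any of our norms on the source and the target,
\begin{align}
\|Q\{X\}-Q'\{X\}\|\le(\|Q\|+\|Q'\|)\,\|Q-Q'\|\,\|X\|. \label{eq:perturb}
\end{align}
By \eqref{eq:schur}, $t^sY=D_s\int J_\zeta\{Y\}\,d\zeta$. We split the integrand as
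\begin{align}
J_\zeta\{Y\}=Q_{\zeta,\emptyset}\{Y\}
+\sum_{F\in\cK}\big(Q_{\zeta,F^c}\{Y_F\}-Q_{\zeta,\emptyset}\{Y_F\}\big)
+\sum_{F\in\cK}\big(J_\zeta\{Y_F\}-Q_{\zeta,F^c}\{Y_F\}\big).
\end{align}
Lemma~\ref{lem:norms}(c) and \eqref{eq:perturb} control all three parts. The first term is positive and has $\|\cdot\|_{F(\zeta)^c}\lesssim1$. The first sum has $\|\cdot\|_{F(\zeta)^c}\lesssim e^{-\gamma s}$. We assign both to the outcome $F(\zeta)$, which is compatible by \eqref{eq:local}. The term with index $F$ in the second sum has $\|\cdot\|_{F^c}\lesssim e^{-\gamma s}$, and we assign it to the outcome $F$. Integrating over $\zeta$ gives Hermitian kernels with
\begin{align}
t^sY=\sum_{F\in\cK}(M_F^++\Delta_F),\qquad M_F^+\succeq0,\qquad\|M^+_F\|_{F^c}\lesssim1,\qquad\|\Delta_F\|_{F^c}\lesssim e^{-\gamma s}.
\end{align}

Define $M_F:=c\,t^s\Pi_{F^c}^L+M_F^++\Delta_F$. These kernels have sum $t^{L+s}$. By Lemma~\ref{lem:norms}(b) and \eqref{eq:Pi},
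\begin{align}
M_F\succeq\big(c\,c_0-\|\Delta_F\|_{F^c}\big)\Pi_{F^c}^{L+s}\succeq0
\end{align}
for large $n$, because $c$ is only polynomially small and $s\ge\sqrt n$. So $(M_F)$ is a POVM.

By \eqref{eq:schur}, $\|t^s\Pi^L_{F^c}\|_{F^c}\le D_sD_L^{1/2}$, and so $\|M_F\|_{F^c}\lesssim1$. If $h\notin F$ and $z$ is a purification of $\rho_h$, then \eqref{eq:Pi} and Lemma~\ref{lem:norms}(a) give
\begin{align}
M_F(z,z)\le\|M_F\|_{F^c}\,\Pi_{F^c}^{L+s}(z,z)\lesssim e^{-nE}.
\end{align}
Extend this POVM arbitrarily outside the symmetric subspace, and apply it after the channel of Theorem~\ref{thm:purify}. This proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{The Exact Cases}\label{sec:class}
In the remaining constructions, the hypotheses are positive semidefinite operators $A_h$ that need not be normalized, nonzero or distinct. We define $\Err_n$, $\xi$, $E_\ell$ and $B_\ell$ for them by the same formulas. To pass to distinct states, choose $c>0$ with $c\Tr A_h<1$ for all $h$, and set
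\begin{align}
\rho_h=cA_h\oplus(1-c\Tr A_h)[e_h] \label{eq:flag}
\end{align}
with new orthonormal vectors $e_h$. One can check for these vectors without disturbing the states, and finding $e_h$ on any copy reveals $h$. So all optimal errors are multiplied by exactly $c^n$, and all exponents increase by $\log(1/c)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:class}]
If $\cT=\{T\}$, the problem is exclusion on $T$. If $\cT=\binom U2$, it is hypothesis testing on $U$. In both cases $E_\ell=B_\ell$.

For the converse, consider the maximal compatible sets. There are at least two of them, and they cover $\cH$. Suppose first that $|F'\setminus F|=1$ for all distinct maximal $F,F'$. Write two of them as $\Lambda\cup\{h_1\}$ and $\Lambda\cup\{h_2\}$. Any further one either contains $\Lambda$ or is contained in $\Lambda\cup\{h_1,h_2\}$. These two kinds cannot both occur, since they would differ by two elements. If all maximal sets contain $\Lambda$, then $\cT=\binom{\cH\setminus\Lambda}{2}$. Otherwise $\cH=\Lambda\cup\{h_1,h_2\}$, and the maximal sets are $\cH\setminus\{h\}$ for $h$ in some set $T$. Then $\cT=\{T\}$.

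In every other case there are maximal compatible sets $F,F'$ and distinct $h_+,h_-\in F'\setminus F$. We use the geometric mean idea of \cite{MSW}. For small $\lambda>0$, let
\begin{align}
\Gamma=\begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad A_\pm=V\Gamma^{\pm1}V,\qquad A_0=\lambda^2[y],
\end{align}
where $y$ is the second basis vector. Since $\Gamma^{\otimes n}+(\Gamma^{\otimes n})^{-1}\ge I$, we have $A_+^{\otimes n}+A_-^{\otimes n}\ge A_0^{\otimes n}$.

Assign $A_0$ to every $h\in F$, assign $A_\pm$ to $h_\pm$, and assign $0$ to all other hypotheses. A compatible set either omits an element of $F$, or equals $F$ and omits both $h_+$ and $h_-$. Hence $\Err_n\ge\Tr A_0^{\otimes n}$, and $E_\ell\le-\log\lambda^2$.

An incompatible set either contains a zero operator, and then $\xi=\infty$, or it contains both $A_0$ and one of $A_\pm$. The eigenvalues of $A_\pm$ are $\sqrt2+O(\lambda^2)$ and $\lambda^2(1+O(\lambda^2))/\sqrt2$, and $y$ has squared overlap $O(\lambda^2)$ with the first eigenvector. So $\langle y|\log(A_\pm/\lambda^2)|y\rangle\to-\log\sqrt2$ as $\lambda\to0$. For small $\lambda$ and then small $u>0$, it follows that
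\begin{align}
\Tr A_0^{1-u}A_\pm^u=\lambda^2\langle y|(A_\pm/\lambda^2)^u|y\rangle<\lambda^2 .
\end{align}
By \eqref{eq:ACM}, $B_\ell>-\log\lambda^2\ge E_\ell$.
\end{IEEEproof}

\subsection{Optimality for List Hypothesis Testing}
The example below uses the mechanism of the three-box paradox of Aharonov and Vaidman \cite{AV}. The overlap of two pure states can be attributed entirely to any one of several rank-one measurement operators.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:list}]
The inequalities are a special case of \eqref{eq:main}. Let $k=\min\{m,r-m\}$. It remains to show that $B_\ell/E_\ell$ can approach $k$, and we may assume $k\ge2$.

\emph{Construction.}
Let $p=\lfloor m/2\rfloor$ and $0<\lambda,\epsilon<1$, and let $x_0,\dots,x_p,y_0,\dots,y_p$ be orthonormal vectors. Put $\hat x_0=x_0+\lambda y_0$ and $\hat x_i=x_i$ for $i\ge1$. With $1\le i\le p$ and $0\le j\le p$, define
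\begin{align}
\varphi&=\hat x_0+3\lambda\sum_ix_i,&\psi&=y_0+3\lambda\sum_iy_i,\\
\sigma_i&=\sum_{j\ne i}[\hat x_j]+\epsilon[x_i],&\sigma_i'&=\sum_{j\ne i}[y_j]+\epsilon[y_i],&\sigma_*&=\sum_j[x_j]+\epsilon[y_0]. \label{eq:noisy}
\end{align}
The $r$ hypotheses are $p$ copies of $[\varphi]$, $m-p$ copies of $[\psi]$, the first $k$ operators in the sequence $\sigma_1,\dots,\sigma_p,\sigma'_1,\dots,\sigma'_p,\sigma_*$, and $r-m-k$ zero operators. Thus $\sigma_*$ is used only when $k=m=2p+1$.

Call $[\varphi]$ and the $\sigma_i$ \emph{left} hypotheses. They are supported in the span of the $\hat x_j$. Call $[\psi]$ and the $\sigma'_i$ \emph{right} hypotheses. They are supported in the span of the $y_j$.

\emph{Every set $T$ of size $m+1$ has $\xi(T)\ge\log(1/\epsilon)$.}
We may assume that $T$ contains no zero operator. At most $m$ nonzero hypotheses are right, and at most $m$ are not, so $T$ contains one of each kind.

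It suffices to find a single-copy measurement with the following property. One outcome has weight at most $\epsilon$ under some member of $T$, and every other outcome has weight zero under some member of $T$. Repeating such a measurement on each copy gives exclusion error at most $\epsilon^n$.

If $\sigma_*\in T$, measure the projector onto the span of the $y_j$. It has weight $\epsilon$ under $\sigma_*$, and its complement has weight zero under any right hypothesis.

Now let $\sigma_*\notin T$. Unless $T$ contains both $[\varphi]$ and some $\sigma_i$, it has at most $p$ left members. Unless it contains both $[\psi]$ and some $\sigma_i'$, it has at most $m-p$ right members. Since $|T|=m+1$, one of the following cases occurs.
\begin{itemize}
\item $T$ contains $[\varphi]$, $\sigma_i$ and a right hypothesis. Let $b=(x_i+y_0-\lambda x_0)/\sqrt3$. Then $\langle b|\sigma_i|b\rangle=\epsilon/3$, and $\langle\varphi|(I-[b])|y_j\rangle=0$ for all $j$.
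\item $T$ contains $[\psi]$, $\sigma_i'$ and a left hypothesis. Let $b=(x_0+y_i)/\sqrt3$. Then $\langle b|\sigma'_i|b\rangle=\epsilon/3$, and $\langle\hat x_j|(I-[b])|\psi\rangle=0$ for all $j$.
\end{itemize}
In both cases $|b|\le1$, and $K=(I-[b])^{1/2}$ maps the supports of two members of $T$ to orthogonal subspaces. If $P$ projects onto one of these subspaces, then $([b],\,KPK,\,K(I-P)K)$ is a measurement of the required kind.

\emph{The list exponent is smaller by a factor close to $k$.}
Fix $1/k<u<u'$ and put $\kappa=\epsilon^{(u'-u)/2}$. Below, $C$ denotes constants that depend only on $r$. Suppose that, for some $n$, a POVM $(M_F)$ attains a value at most $\epsilon^{u'n}$ in \eqref{eq:Pn}. Let $M$ be its element for the list formed by the $m$ copies of $[\varphi]$ and $[\psi]$. Every other compatible set omits one of these copies. Since $\langle\varphi|\psi\rangle=\lambda$, the Cauchy--Schwarz inequality gives
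\begin{align}
\lambda^n=\sum_F\langle\varphi^{\otimes n}|M_F|\psi^{\otimes n}\rangle\le|M^{1/2}\varphi^{\otimes n}|\,|M^{1/2}\psi^{\otimes n}|+C^n\kappa^n. \label{eq:overlap}
\end{align}

Let $\sigma$ be one of the $k$ operators from \eqref{eq:noisy} that are in use, so that $\Tr M\sigma^{\otimes n}\le\epsilon^{u'n}$. Let $e$ be a tensor product of $n$ vectors from the definition of $\sigma$, in which the vector with coefficient $\epsilon$ occurs at most $un$ times. Then $\sigma^{\otimes n}\ge\epsilon^{un}[e]$, and therefore
\begin{align}
|M^{1/2}e|\le\kappa^n. \label{eq:string}
\end{align}

Let $k'$ be the number of operators $\sigma_i'$ in use. Expand $\psi^{\otimes n}$ in products of the $y_j$. A product not covered by \eqref{eq:string} contains each of $y_1,\dots,y_{k'}$ at least $un$ times, so its coefficient is at most $3^n\lambda^{k'un}$. Hence
\begin{align}
|M^{1/2}\psi^{\otimes n}|\le C^n(\lambda^{k'un}+\kappa^n).
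\end{align}
Expand $\varphi^{\otimes n}$ in products of the $\hat x_j$ in the same way. Apart from the terms covered by \eqref{eq:string}, each $\sigma_i$ in use contributes a factor $\lambda^{un}$. If $\sigma_*$ is in use, substitute $\hat x_0=x_0+\lambda y_0$ in the remaining products and apply \eqref{eq:string} with $\sigma=\sigma_*$. The products that still remain contain $y_0$ at least $un$ times, which contributes one more factor $\lambda^{un}$. Hence
\begin{align}
|M^{1/2}\varphi^{\otimes n}|\le C^n(\lambda^{(k-k')un}+\kappa^n).
\end{align}

Now \eqref{eq:overlap} gives $\lambda^n\le C^n(\lambda^{kun}+\kappa^n)$. Since $ku>1$, we can fix $\lambda$ with $C\lambda^{ku}<\lambda/2$. For all small $\epsilon$ we also have $C\kappa<\lambda/2$, which is a contradiction. So $\Err_n>\epsilon^{u'n}$ for every $n$, and $E_\ell\le u'\log(1/\epsilon)$.

Finally, apply \eqref{eq:flag} with a constant $c<1$ that depends only on $r$. The resulting states have $B_\ell<\infty$ by \eqref{eq:main}, and
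\begin{align}
\frac{B_\ell(\rho)}{E_\ell(\rho)}\ge\frac{\log(1/\epsilon)}{u'\log(1/\epsilon)+\log(1/c)}.
\end{align}
Let $\epsilon\to0$, and then let $u$ and $u'$ decrease to $1/k$.
\end{IEEEproof}

\section{Conclusion}
We extended the bottleneck formula of Park and Lee to quantum data. The regret exponent of every finite decision problem is within the factor $\min\{r,2m\}-g+1$ of the smallest exclusion exponent of an incompatible set. This factor is optimal for every list hypothesis testing problem. No factor is needed for pure states, while for general states one is unavoidable in every problem other than testing and exclusion.

The theorem is a reduction to hypothesis exclusion. We have not evaluated $\xi(T)$ for three or more mixed noncommuting states, nor shown that the lower limits defining the exponents are limits. It would also be of interest to find the optimal factor for each individual loss function, and in particular to decide whether the general bound $2m-1$ can be lowered to $m$.

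\end{document}
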